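# Mixing of Point Process Samplers and Queueing Networks with General Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queueing networks in partial balance, which include the point process samplers of Stewart and Sahani with constant base intensity, have stationary distributions that depend on the service law only through its mean. We show that this insensitivity extends to the dynamics, up to constants that depend on the service law alone and not on the network, its dimension or its target distribution. Relaxation rates transfer in this way from exponential to general service if and only if the service law has an exponential moment and satisfies Cramér's condition. A fixed sliding window fails this test, whereas a window with arbitrarily small uniform jitter passes it. Under Cramér's condition and a second moment, the asymptotic variance of every observable is within a constant factor of its value for exponential service. For a class of laws containing all phase-type laws, logarithmic Sobolev mixing bounds transfer as well. As an application, spiking samplers with random refractory periods mix in logarithmic time for the hard-core model throughout its uniqueness regime. Finally, two-stage Erlang service is at least as efficient as the birth-death sampler for every target of finite mean.

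## 1. Introduction

Many stochastic systems hold each of their components for a time that is not exponentially distributed: calls occupy circuits, jobs share processors, and neurons remain refractory after a spike. A central fact about such systems is insensitivity. Under partial balance, the stationary distribution of the counts is the same as if the holding times were exponential (Sevastyanov, 1957; Burman, 1981; Bonald and Proutière, 2002; Zachary, 2007). Stewart and Sahani (2026), building on Buesing et al. (2011), turned coupled queues with deterministic service into samplers for count distributions. They asked about general service laws and about efficiency relative to the birth-death sampler, in which service is exponential. Insensitivity shows that these samplers have the right target. It gives no information about how long they take to reach it, or how accurate their time averages are.

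We prove that speed and accuracy are also insensitive, up to constants that are uniform over all networks. The relevant hypothesis on the service requirement $L$ is Cramér's condition,

$$\limsup_{|\omega|\to\infty}\bigl|E(e^{\mathrm i\omega L})\bigr|<1, \tag{1}$$

which holds whenever the law of $L$ has an absolutely continuous component. Theorem 1 characterizes the laws under which every network inherits the relaxation rate of its exponential version. Theorem 2 transfers logarithmic Sobolev bounds, and Theorem 3 compares asymptotic variances in both directions. We assume no reversibility, monotonicity or weak interaction. Functional inequalities proved for Markov chains therefore apply directly to their non-Markovian counterparts.

Transient behaviour is known to depend on more than the mean service time (Davis et al., 1995). The closest earlier results give convergence rates for single Erlang–Sevastyanov systems by Lyapunov functions and coupling at the empty state; see Veretennikov (2013) and the references there. The revised version of Stewart and Sahani (2026) likewise obtains a Doeblin bound from the empty state. In high dimension that state is typically exponentially unlikely, and the resulting rates are correspondingly small. Spectral bounds for networks, such as those of Lorek and Szekli (2015), assume exponential service. The conditions in Theorem 1 are those under which Stone (1965) proved exponential convergence for a single renewal process. We know of no earlier comparison with exponential service that is uniform over networks.

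The proof gives one customer's residual workload an inner product in which service is strictly dissipative. Partial balance then carries this property to the tensor product over all customers, and the new norm agrees exactly with the usual one on functions of the counts. The one-customer construction is a version of the Kalman–Yakubovich–Popov lemma (see Willems, 1972). Linear representations of service laws that are not themselves probabilistic go back to Cox (1955). Changing the norm is the basic device of hypocoercivity (Villani, 2009), and Arnold et al. (2022) use a tensor structure for linear Fokker–Planck equations.

## 2. Preliminaries

Let $\pi$ be a positive probability mass function on a set $R\subseteq\mathbb Z_{\ge0}^d$ with at least two elements. Write $|y|=\sum_i y_i$, let $e_1,\dots,e_d$ be the standard basis, and put $e_0=0$. The index $0$ represents the outside of the network.

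A *network* is a family of fluxes $q_{ij}(x)\ge0$, indexed by $x\in\mathbb Z_{\ge0}^d$ and $i,j\in\{0,\dots,d\}$. We require that $q_{00}=0$, that $q_{ij}(x)=0$ unless $x+e_i,x+e_j\in R$, and that partial balance holds:

$$\sum_j q_{ij}(x)=\sum_j q_{ji}(x)=:q_i(x). \tag{2}$$

We also assume that $\sum_{x,i}q_i(x)<\infty$, and that $q_i(x)>0$ whenever $i\ge1$ and $x+e_i\in R$.

Let $L$ have a law $G$ on $(0,\infty)$ with mean one. The count process $S$ evolves as follows while $S(t)=y$.

- Customers arrive at queue $j$ from outside at rate $q_{0j}(y)/\pi(y)$.
- Every customer in queue $i$ is served at speed $v_i(y)=q_i(y-e_i)/\{y_i\pi(y)\}$.
- A customer who completes service in queue $i$ moves to $j$ with probability $q_{ij}(y-e_i)/q_i(y-e_i)$, and leaves if $j=0$.

At each entry or re-entry to a queue, the customer draws an independent workload from $G$. Let $\nu$ be the infimum of the speeds.

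When $R$ is downward closed and $\pi(y)\propto f(y)/\prod_i y_i!$ has finite mean, *the sampler* for $\pi$ is the network whose only non-zero fluxes are

$$q_{0i}(x)=q_{i0}(x)=(x_i+1)\pi(x+e_i).$$

Its speeds equal one and its arrival rates are $f(y+e_i)/f(y)$. The choice $L\equiv1$ gives the point process sampler of Stewart and Sahani with constant base intensity. Exponential $L$ gives the birth-death sampler.

Put $\bar G(t)=\operatorname{pr}(L>t)$ and $k(t)=\int_t^\infty\bar G(r)\,dr$. With $\hat G(s)=E(e^{-sL})$, the Laplace transforms of $\bar G$ and $k$ are

$$h(s)=\frac{1-\hat G(s)}s,\qquad \hat k(s)=\frac{1-h(s)}s .$$

In an *equilibrium start*, $S(0)$ has an arbitrary law and, given $S(0)$, the residual workloads are independent with survival function $k$. The insensitivity theorem states that the equilibrium start with $S(0)\sim\pi$ is stationary (Zachary, 2007, Theorem 2). Its event rate is the finite sum $\sum_{x,i}q_i(x)$. All the starts in our theorems are absolutely continuous with respect to this one, so there is no explosion.

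We measure the distance to the target by

$$\chi^2(t)=\sum_y\frac{\operatorname{pr}\{S(t)=y\}^2}{\pi(y)}-1 .$$

For exponential service, $S$ is a Markov chain with Dirichlet form

$$\mathcal E(\varphi)=\frac12\sum_{x,i,j}q_{ij}(x)\{\varphi(x+e_i)-\varphi(x+e_j)\}^2 .$$

Let $\gamma$ and $\alpha$ be the largest constants such that

$$\gamma\operatorname{var}_\pi(\varphi)\le\mathcal E(\varphi),\qquad \alpha\operatorname{Ent}_\pi(\varphi^2)\le\mathcal E(\varphi)$$

for all finitely supported $\varphi$. Here $\pi(\cdot)$ denotes expectation under $\pi$, and $\operatorname{Ent}_\pi(F)=\pi(F\log F)-\pi(F)\log\pi(F)$. For exponential service, $\gamma$ is the best constant in the bound $\chi^2(t)\le e^{-2\gamma t}\chi^2(0)$. None of $\gamma$, $\alpha$ and $\nu$ depends on $G$.

## 3. Relaxation under general service times

Two time scales enter the main result: the relaxation time $1/\gamma$ of the exponential network, and the time $1/\nu$ needed to serve a unit workload at the slowest speed.

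**Theorem 1.** *The following properties of $G$ are equivalent.*

*(a) Condition (1) holds and $E(e^{bL})<\infty$ for some $b>0$.*

*(b) There is $c>0$, depending only on $G$, such that every network with an equilibrium start satisfies*

$$\chi^2(t)\le\exp\{-2c\min(\gamma,\nu)\,t\}\,\chi^2(0)\qquad(t\ge0).$$

*(c) There is $c>0$ such that, for every Bernoulli target, the sampler started empty satisfies $\operatorname{pr}\{S(t)=0\}-\pi(0)=O(e^{-ct})$. The implied constant may depend on the target.*

*Proof.* Most of the work is in showing that (a) implies (b). We begin with one customer. Call a triple $(\kappa,\delta,a)$ of non-negative numbers *admissible* if $\int_0^\infty e^{\kappa t}k(t)\,dt<\infty$ and

$$p(\omega):=2\bigl\{\operatorname{Re}\hat k(s)-\delta|\hat k(s)|^2-a|h(s)|^2\bigr\}\ge0\qquad(s=-\kappa+\mathrm i\omega,\ \omega\in\mathbb R).$$

The next three lemmas are proved in Appendices A.1–A.3.

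**Lemma 1.** *If (1) holds and $E(L^2)<\infty$, there is an admissible triple $(0,\delta,a)$ with $\delta>0$, $a>1/2$ and*

$$\inf_\omega\,(1+\omega^2)p(\omega)>0. \tag{3}$$

*If $L$ also has an exponential moment, the same holds for $(\kappa,\delta,a)$ for all sufficiently small $\kappa>0$.*

**Lemma 2.** *For each admissible triple there is a real Hilbert space $H$ of continuous functions on $[0,\infty)$ such that $k\in H$, $\langle\psi,k\rangle=\psi(0)$, and the shifts $T_t\psi=\psi(t+\cdot)$ form a strongly continuous contraction semigroup. The bounded operators*

$$J_n=n\int_0^\infty e^{-nt}T_t\,dt,\qquad B_n=\frac{n(I-J_n)}{1-\hat G(n)}$$

*have the following properties.*

*(i) We have $\langle B_nk,k\rangle=1$, and there are constants $\theta_n\le1$ tending to one such that*

$$\langle B_n\psi,\psi\rangle\ge\theta_n\bigl\{\kappa\|\psi\|^2+\delta\langle\psi,k\rangle^2+a\langle\psi,B_nk\rangle^2\bigr\}\qquad(\psi\in H).$$

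*(ii) If $\psi\in H$ is the survival function of a law on $(0,\infty)$, then so is $t\mapsto\langle e^{-tB_n}\psi,k\rangle$, and these laws converge weakly to that of $\psi$. Similarly, $t\mapsto\langle e^{-tB_n}B_nk,k\rangle$ is the survival function of a law $G_n$ on $(0,\infty)$, and $G_n\to G$ weakly.*

*(iii) If (3) holds, then $H$ contains every locally absolutely continuous $\psi$ for which $\int_0^\infty e^{2\kappa t}(\psi^2+\psi'^2)\,dt$ is finite, and $\|\psi\|^2$ is at most a fixed multiple of this integral.*

In particular, $\|k\|=1$. Take a triple from Lemma 1 and write $B=B_n$. After slightly decreasing the constants, keeping $\delta>0$ and $a>1/2$, we have for all large $n$

$$\langle Bk,k\rangle=1,\qquad \langle B\psi,\psi\rangle\ge\kappa\|\psi\|^2+\delta\langle\psi,k\rangle^2+a\langle\psi,Bk\rangle^2. \tag{4}$$

We now pass to many customers. Let $H_y\subseteq H^{\otimes|y|}$ consist of the tensors, with one factor for each customer, that are invariant under permutations within each queue. Thus $H_0=\mathbb R$. Put $k_y=k^{\otimes|y|}$.

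Fix a finite set $\Gamma\subseteq R$. Let $\mathcal F$ be the space of families $U(y)\in H_y$ that vanish outside $\Gamma$, with

$$\|U\|^2=\sum_y\pi(y)\|U(y)\|^2 .$$

We identify a function $\varphi$ on $\Gamma$ with the family $\varphi(y)k_y$, and call it a *count function*. The orthogonal projection of $U$ onto the count functions is its *count part* $u(y)=\langle U(y),k_y\rangle$. Let $N$ be the sum, over all tensor factors, of the projection of that factor onto $k^\perp$. Then $\langle NU,U\rangle\ge\|U\|^2-\|u\|^2$.

For $i\ge1$, let $U^i(x)\in H_x\otimes H$ be $U(x+e_i)$ with one factor from queue $i$ placed last. Put $U^0(x)=U(x)\otimes k$. For $X\in H_x\otimes H$, let $X[\psi]\in H_x$ denote the contraction of the last factor with $\psi$. Define a bounded operator $A$ on $\mathcal F$ by

$$\langle AU,W\rangle=\sum_{x,i,j}q_{ij}(x)\Bigl\{\bigl\langle(I\otimes B)U^i(x),W^i(x)\bigr\rangle-\bigl\langle U^i(x)[B^*k],\,W^j(x)[Bk]\bigr\rangle\Bigr\}. \tag{5}$$

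Let $S^{(n)}$ be the network in which the service law and the laws of the initial residual workloads are replaced by their approximations from Lemma 2(ii). For either process, $\tau$ denotes the first time outside $\Gamma$.

**Lemma 3.** *Suppose that $S(0)\sim\rho$ and that, given $S(0)=y$, the residual workloads are independent and absolutely continuous, with survival functions $\psi_1,\dots,\psi_{|y|}\in H$. For $y\in\Gamma$, let $U_0(y)$ be $\rho(y)/\pi(y)$ times the symmetrization of $\psi_1\otimes\dots\otimes\psi_{|y|}$ within queues. Then the count part $u_t$ of $U_t=e^{-tA}U_0$ satisfies*

$$\pi(y)u_t(y)=\operatorname{pr}\{S^{(n)}(t)=y,\ \tau>t\}.$$

*As $n\to\infty$, this converges to $\operatorname{pr}\{S(t)=y,\tau>t\}$ for all but countably many $t$.*

The central estimate is that (4) passes to $A$ with no dependence on the network.

**Lemma 4.** *Assume (4) with $\kappa\ge0$, and put $\varepsilon=\frac14\min(\delta,a-\frac12,\frac12)$. Let $U\in\mathcal F$ have count part $u$, and put $u^\perp(y)=\|U(y)-u(y)k_y\|$. Then*

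$$\langle AU,U\rangle\ge\varepsilon\,\mathcal E(u)+\kappa\nu\langle NU,U\rangle, \tag{6}$$

$$\langle AU,U\rangle\ge\min(\varepsilon,\kappa)\{\mathcal E(u)+\mathcal E(u^\perp)\}. \tag{7}$$

*Moreover, every count function $\varphi$ satisfies*

$$\max\bigl\{\langle A\varphi,U-u\rangle^2,\ \langle A(U-u),\varphi\rangle^2\bigr\}\le\varepsilon^{-1}\mathcal E(\varphi)\langle AU,U\rangle. \tag{8}$$

*Proof of Lemma 4.* We suppress $x$; every sum runs over $x$ and the queue indices that appear in it. Put

$$z_i=U^i[k],\qquad o_i=U^i[B^*k],\qquad r_i=U^i[Bk],\qquad Y_i=U^i-o_i\otimes k,$$

and let $\ell_i=\|U^i-z_i\otimes k\|$. Since $\langle Bk,k\rangle=\|k\|=1$,

$$\langle(I\otimes B)Y_i,Y_i\rangle=\langle(I\otimes B)U^i,U^i\rangle-\langle o_i,r_i\rangle,$$

$$Y_i[k]=z_i-o_i,\qquad Y_i[Bk]=r_i-o_i,\qquad\|Y_i\|\ge\ell_i .$$

Partial balance gives $\sum q_{ij}\|r_j\|^2=\sum q_i\|r_i\|^2$. Hence (5) can be written as

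$$\langle AU,U\rangle=\sum q_i\Bigl\{\langle(I\otimes B)Y_i,Y_i\rangle-\tfrac12\|o_i-r_i\|^2\Bigr\}+\tfrac12\sum q_{ij}\|o_i-r_j\|^2 .$$

Expand $Y_i$ in an orthonormal basis of $H_x$ and apply (4) to each coefficient. Because $a>1/2$, the negative term is absorbed, and

$$\langle AU,U\rangle\ge\kappa\sum q_i\ell_i^2+4\varepsilon D, \tag{9}$$

where

$$D=\sum q_i\bigl\{\|z_i-o_i\|^2+\|o_i-r_i\|^2\bigr\}+\sum q_{ij}\|o_i-r_j\|^2 .$$

The identity $z_i-z_j=(z_i-o_i)+(o_i-r_j)+(r_j-o_j)+(o_j-z_j)$ and (2) give

$$\tfrac12\sum q_{ij}\|z_i-z_j\|^2\le4D. \tag{10}$$

Write $u_i=u(x+e_i)=\langle z_i,k_x\rangle$, and use the same notation for other functions of the counts. The left side of (10) is at least $\mathcal E(u)$. The relation $q_i(y-e_i)=\pi(y)y_iv_i(y)$ and symmetry within queues give $\sum q_i\ell_i^2\ge\nu\langle NU,U\rangle$. This proves (6).

Next put $z_i'=z_i-u_ik_x$. Then $(u_i^\perp)^2=\|z_i'\|^2+\ell_i^2$, so the triangle inequality gives

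$$(u_i-u_j)^2+(u_i^\perp-u_j^\perp)^2\le\|z_i-z_j\|^2+\ell_i^2+\ell_j^2 .$$

Summing against $q_{ij}/2$ and using (9) and (10) proves (7).

Finally, (5) and (2) give

$$\langle A\varphi,U-u\rangle=\sum q_{ij}(\varphi_j-\varphi_i)\langle r_j-z_j,k_x\rangle,$$

$$\langle A(U-u),\varphi\rangle=\sum q_{ij}(\varphi_i-\varphi_j)\langle o_i-z_i,k_x\rangle .$$

By Cauchy–Schwarz, the square of each expression is at most $2\mathcal E(\varphi)\cdot2D$. With (9), this proves (8). ∎

We can now prove (b). Under (a) we may take $\kappa>0$. Put $c=\min(\varepsilon,\kappa)$, which depends only on $G$. By (6),

$$\langle AU,U\rangle\ge c\gamma\{\|u\|^2-\pi(u)^2\}+c\nu\{\|U\|^2-\|u\|^2\}\ge c\min(\gamma,\nu)\{\|U\|^2-\pi(u)^2\}.$$

For an equilibrium start, $U_0$ is a count function with $\|U_0\|^2\le1+\chi^2(0)$. Lemma 3 gives $0\le\pi(u_t)\le1$. Since the derivative of $\|U_t\|^2$ is $-2\langle AU_t,U_t\rangle$, it follows that

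$$\|u_t\|^2-1\le\|U_t\|^2-1\le e^{-2c\min(\gamma,\nu)t}\chi^2(0).$$

Let $n\to\infty$, use right-continuity to cover the exceptional times, and then let $\Gamma\uparrow R$. Monotone convergence gives (b).

For the Bernoulli target with $\pi(1)/\pi(0)=\Lambda$, we have $\nu=1$ and $\gamma=1+\Lambda$. Thus (b) implies (c).

Suppose that (c) holds. The Bernoulli sampler alternates between exponential periods of rate $\Lambda$ and periods with law $G$, so

$$s\int_0^\infty e^{-st}\operatorname{pr}\{S(t)=0\}\,dt=\frac1{1+\Lambda h(s)}\qquad(\operatorname{Re}s>0).$$

The left side extends analytically to $\operatorname{Re}s>-c$, with value $\pi(0)\ne0$ at the origin. Hence $h$ extends analytically to a neighbourhood of the origin. The Laplace transform of a non-negative function is singular at its abscissa of convergence (Widder, 1941, Chapter II, §5), so $L$ has an exponential moment. Decrease $c$ so that $E(e^{cL})<\infty$. By analytic continuation, none of the functions $1+\Lambda h$, $\Lambda>0$, has a zero in $\operatorname{Re}s>-c$.

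If (1) fails, then $\hat G(\mathrm i\omega_n)\to\zeta$ with $|\zeta|=1$ along some sequence $\omega_n\to\infty$. This forces $e^{-\mathrm i\omega_nL}\to\zeta$ in mean square. Positive powers of $\zeta$ come arbitrarily close to one, so by taking integer multiples of the $\omega_n$ and a diagonal sequence we may assume that $\zeta=1$. Cauchy–Schwarz then gives

$$\omega_n^{-2}(s+\mathrm i\omega_n)+1-\hat G(s+\mathrm i\omega_n)\longrightarrow1-\hat G(s)$$

uniformly on $|s|\le c/2$. The limit is non-constant and vanishes at the origin. By Hurwitz's theorem, the left side has a zero $s_n\to0$. Then $s_n+\mathrm i\omega_n$ is a zero of $1+\omega_n^2h$, a contradiction. This proves (a). ∎

**Example 1 (Fixed and jittered windows).** The law $L\equiv1$ violates (1). The fixed-window sampler therefore has no convergence rate that is uniform over Bernoulli targets, although the birth-death sampler has $\gamma\ge1$ for all of them. If $L$ is uniform on $[1-\eta,1+\eta]$ for any fixed $\eta\in(0,1)$, then (b) holds for every target in every dimension.

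**Example 2 (Processor sharing).** Networks with unbounded queues and shared servers can have $\nu=0$. If $0\in R$, then $u^\perp(0)=0$. Using (7) in place of (6) shows that (b) also holds with $\nu$ replaced by

$$\gamma_0=\inf\{\mathcal E(\varphi):\ \varphi\text{ finitely supported},\ \varphi(0)=0,\ \pi(\varphi^2)=1\}.$$

For the single processor-sharing queue with load $\rho<1$, both $\gamma$ and $\gamma_0$ equal $(1-\sqrt\rho)^2$. Under (a), its queue length thus relaxes at rate at least $c(1-\sqrt\rho)^2$ at every load.

**Example 3 (Gibbs samplers with renewal clocks).** Encode a finite spin system with one queue for each pair of a site and a spin, and one customer per site. Let $P_l$ be any $\pi$-preserving kernel that changes only site $l$. For queues $i,j$ of that site, put $q_{ij}(x)=\pi(x+e_i)P_l(x+e_i,x+e_j)$. Then (2) holds and $\nu=1$. The resulting process updates each site at the epochs of its own renewal process, so our theorems compare renewal clocks with Poisson clocks.

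## 4. Further insensitive properties

### 4.1. Logarithmic Sobolev bounds

From a fixed initial state, $\chi^2(0)$ is usually exponential in $d$. Theorem 1 then gives a mixing time of order $d$ when $\gamma$ and $\nu$ are bounded below. A logarithmic Sobolev inequality improves this to order $\log d$.

Assume that $G$ has a density $g$ and that, for some $b,C_0>0$,

$$g(r+t)\le C_0e^{-bt}\bar G(r)\qquad(r,t\ge0). \tag{11}$$

This holds for phase-type laws, for gamma laws of shape at least one, and for either of these preceded by a deterministic delay. It implies condition (a) of Theorem 1, and also that $\bar G$ is everywhere positive. A customer who has already received service $r$ has residual survival function $\bar G(r+\cdot)/\bar G(r)$.

**Theorem 2.** *Under (11), there are $c,C>0$, depending only on $G$, with the following property. Start any network from any $y\in R$, with customers who have already received arbitrary amounts of service. Then*

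$$\log\{1+\chi^2(t)\}\le\exp\{-c\min(\alpha,\nu)\,t\}\Bigl\{\log\frac1{\pi(y)}+C|y|\Bigr\}\qquad(t\ge0).$$

The strategy is to bound the dissipation below by a multiple of $\|U\|^2\log\|U\|^2$. Lu and Luo (2026) use a related strategy for kinetic samplers. Here the workloads are controlled by the following lemma, proved in Appendix A.4.

**Lemma 5.** *Let $M\ge1$, and let $X\ne0$ belong to the closed convex cone in $H^{\otimes m}$ generated by products of vectors $\psi$ with $\langle\psi,k\rangle=1$ and $\|\psi\|\le M$. Then $x=\langle X,k^{\otimes m}\rangle$ is positive, and*

$$\|X\|^2\log(\|X\|/x)\le\log(3M^2)\,\langle NX,X\rangle .$$

*Proof of Theorem 2.* Choose $\kappa\in(0,b)$ in Lemma 1. By (11), the function $\bar G(r+t)$ and its derivative are bounded by a constant times $e^{-bt}\bar G(r)$. Lemma 2(iii) therefore gives $M\ge1$ with $\|T_r\bar G\|\le M\bar G(r)$ for all $r$.

Let $\mathcal C\subseteq H$ be the closed convex cone generated by the functions $T_r\bar G$. Its elements are non-increasing and satisfy $\|\psi\|\le M\langle\psi,k\rangle$. The cone is preserved by $T_t$, hence by $J_n$ and $e^{-tB}$. It contains $Bk=J_n\bar G/\{1-\hat G(n)\}$. For $\psi\in\mathcal C$ we also have $\langle B\psi,k\rangle\ge0$, because $\psi(0)\ge(J_n\psi)(0)$.

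The series for $U_t$ in Appendix A.3 applies $e^{-tB}$ to factors, contracts factors with $B^*k$, appends copies of $Bk$ and symmetrizes, all with non-negative weights. Thus $U_t(y)$ lies in the cone of Lemma 5.

Fix $t$, write $U=U_t$, and put $w(y)=\|U(y)\|$. Since $e^{-tA}$ is invertible, $U\ne0$ once $\Gamma$ contains the initial state. Let $\mu=\pi w^2/\|U\|^2$, a probability mass function. Jensen's inequality and $\pi(u)\le1$ give

$$\mu\{\log(w^2/u)\}\ge-\log\mu(u/w^2)\ge\log\|U\|^2 .$$

Substitute the identity

$$\log(w^2/u)=\log(w/u)+\tfrac12\log(w^2/\|U\|^2)+\tfrac12\log\|U\|^2$$

and apply Lemma 5 in each $H_y$. The result is

$$\|U\|^2\log\|U\|^2\le2\log(3M^2)\langle NU,U\rangle+\operatorname{Ent}_\pi(w^2).$$

As $w^2=u^2+(u^\perp)^2$, we have $\alpha\operatorname{Ent}_\pi(w^2)\le\mathcal E(w)\le\mathcal E(u)+\mathcal E(u^\perp)$. By (6) and (7),

$$\frac d{dt}\log\|U_t\|^2\le-c\min(\alpha,\nu)\log\|U_t\|^2,\qquad c=\frac{2\min(\varepsilon,\kappa)}{1+2\log(3M^2)} .$$

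Initially $\|U_0\|^2\le M^{2|y|}/\pi(y)$. Integrate, use $\|u_t\|\le\|U_t\|$, and take limits as in Theorem 1. This gives the result with $C=2\log M$. ∎

### 4.2. Asymptotic variance

For a stationary network and $F\in L^2(\pi)$, define

$$\sigma_G^2(F,s)=2\int_0^\infty e^{-st}\operatorname{cov}\{F(S(0)),F(S(t))\}\,dt\qquad(s>0).$$

Write $\sigma^2_{\exp}$ for the same quantity under exponential service. If $V(t)$ is the variance of $\int_0^tF(S(r))\,dr$, then $\sigma_G^2(F,s)=s^2\int_0^\infty e^{-st}V(t)\,dt$. Hence $\sigma_G^2(F,s)$ tends, as $s\downarrow0$, to the asymptotic variance $\lim_{t\to\infty}V(t)/t$ whenever that limit exists.

**Theorem 3.** *Suppose that (1) holds and $E(L^2)<\infty$. There is $C<\infty$, depending only on $G$, such that for every network, every $F\in L^2(\pi)$ and every $s>0$,*

$$C^{-1}\sigma^2_{\exp}(F,s)\le\sigma_G^2(F,s)\le C\sigma^2_{\exp}(F,s).$$

*Proof.* Centre $F$ and regard its restriction to $\Gamma$ as a count function. Lemmas 1 and 2 give (4) with $\kappa=0$. On count functions, (5) reduces to

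$$\langle A\varphi,\varphi'\rangle=\sum q_{ij}\varphi_i(\varphi_i'-\varphi_j')=:\langle A_0\varphi,\varphi'\rangle .$$

Here $e^{-tA_0}$ evolves densities under the exponential network killed outside $\Gamma$, and $\langle A_0\varphi,\varphi\rangle=\mathcal E(\varphi)$.

By (6), the formula $\|W\|_s^2=s\|W\|^2+\langle AW,W\rangle$ defines a Hilbert norm. Put

$$U=(s+A)^{-1}F,\qquad\varphi=(s+A_0)^{-1}F .$$

Then $\|U\|_s^2=\langle F,U\rangle$ and $\|\varphi\|_s^2=\langle F,\varphi\rangle$. Apply Lemma 3 to each initial state, and let $n\to\infty$ and then $\Gamma\uparrow R$. By dominated convergence, these two numbers tend to $\sigma_G^2(F,s)/2$ and $\sigma^2_{\exp}(F,s)/2$. It remains to compare them.

Let $W=U-\varphi$, whose count part is $\zeta=u-\varphi$. The equation for $\varphi$ and (8) give

$$\|W\|_s^2=\langle F-(s+A)\varphi,W\rangle=-\langle A\varphi,W-\zeta\rangle\le\varepsilon^{-1/2}\|\varphi\|_s\|W\|_s .$$

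Thus $\|U\|_s\le(1+\varepsilon^{-1/2})\|\varphi\|_s$. In the other direction,

$$\|\zeta\|_s^2=\langle(s+A)u-F,\zeta\rangle=-\langle A(U-u),\zeta\rangle\le\varepsilon^{-1/2}\|U\|_s\|\zeta\|_s .$$

By (6), $\|u\|_s\le\varepsilon^{-1/2}\|U\|_s$, so $\|\varphi\|_s\le2\varepsilon^{-1/2}\|U\|_s$. The theorem follows with $C=4/\varepsilon$. ∎

No spectral gap or lower bound on the speeds is needed. The second moment cannot be dropped. For a Poisson target of mean $\Lambda$ and $F(y)=y$, the sampler has covariance $\Lambda k(t)$ and asymptotic variance $\Lambda E(L^2)$.

### 4.3. Improving on birth-death processes

Stewart and Sahani conjectured that deterministic service always gives a larger effective sample size than exponential service. The following proposition gives a universal ordering of this kind for a different service law.

**Proposition 1.** *Suppose that $q_{ij}=0$ for all $i,j\ge1$, and that $(0,\delta,0)$ is admissible for some $\delta\in(0,1]$. Then $\sigma_G^2(F,s)\le\delta^{-1}\sigma_{\exp}^2(F,s)$ for all $F\in L^2(\pi)$ and $s>0$. If $L$ is the sum of two independent exponential variables of mean $1/2$, this holds with $\delta=1$.*

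*Proof.* Now $q_{0i}=q_{i0}=q_i$, so $A_0$ is symmetric. By (5) and Lemma 2(i),

$$\langle AU,U\rangle=\sum_{x}\sum_{i\ge1}q_i\bigl\langle(I\otimes B)(U^i-U^0),U^i-U^0\bigr\rangle\ge\theta_n\delta\,\mathcal E(u).$$

With the notation of the preceding proof,

$$\|U\|_s^2=\langle F,u\rangle=\langle(s+A_0)\varphi,u\rangle\le\|\varphi\|_s\|u\|_s\le(\theta_n\delta)^{-1/2}\|\varphi\|_s\|U\|_s .$$

Taking limits proves the first statement. For the two-stage law, $1/\hat k(s)=s+1+1/(s+3)$. Its real part is at least one on the imaginary axis, so $(0,1,0)$ is admissible. ∎

The stationary rate of jumps does not depend on $G$. The two-stage sampler therefore has multivariate effective sample size (Vats et al., 2019) at least that of the birth-death sampler, whenever these are defined. For Poisson targets the ratio is $4/3$. This is an instance of the familiar benefit of non-reversible perturbations (Chen and Hwang, 2013).

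## 5. Application: spiking networks with random refractory periods

Take a downward-closed support $R\subseteq\{0,1\}^d$. The sampler is then the neural model of Buesing et al. (2011), with the period for which a neuron stays active and refractory drawn from $G$ at each spike. Its Dirichlet form gives the edge $\{y,y+e_i\}$ the weight $\pi(y+e_i)$. Heat-bath Glauber dynamics, at rate one per site, gives it the smaller weight

$$\frac{\pi(y)\pi(y+e_i)}{\pi(y)+\pi(y+e_i)} .$$

Hence $\gamma$ and $\alpha$ are at least the corresponding constants for Glauber dynamics.

Consider first the hard-core model, in which $\pi(y)\propto\Lambda^{|y|}$ on the independent sets of a graph with $d$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. It describes mutually inhibiting neurons, and also interfering transmitters in a random-access network. Suppose that

$$0<\Lambda<\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}},$$

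the tree uniqueness condition. Chen et al. (2021) show that the logarithmic Sobolev constant of rate-one Glauber dynamics is then bounded below in terms of $\Delta$ and $\Lambda$ alone. Also $\log\{1/\pi(y)\}=O(d)$ uniformly in $y$. Under (11), Theorem 2 and Pinsker's inequality show that $S(t)$ is within $\eta\in(0,1/2)$ of $\pi$ in total variation as soon as

$$t\ge C(G,\Delta,\Lambda)\log(d/\eta),$$

whatever the initial configuration and the elapsed refractory times.

Next consider a Boltzmann machine, $\pi\propto\exp(\frac12\sigma^{T}J\sigma+b^{T}\sigma)$ with $\sigma=2y-1$ and $J$ symmetric. Eldan et al. (2022) prove that the Glauber spectral gap is at least $1-\{\lambda_{\max}(J)-\lambda_{\min}(J)\}$. For the Sherrington–Kirkpatrick model at inverse temperature $\beta<1/4$, this bound tends in probability to $1-4\beta$. Theorem 1 then gives the spiking sampler a relaxation rate that does not depend on the number of neurons, for every refractory law satisfying (a).

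## 6. Discussion

Under partial balance, bounding the mixing of the counts separates into two problems. One is a functional inequality for the exponential network, which does not involve $G$. The other is the scalar inequality $p(\omega)\ge0$, which does not involve the network.

Theorem 1 is an exact characterization, but we have not shown that (1) is necessary in Theorem 3, or that (11) is necessary in Theorem 2. In particular, (11) excludes laws of bounded support. It also remains open whether the modified logarithmic Sobolev constant can replace $\alpha$ in Theorem 2, and which service laws share the universal ordering of Proposition 1.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Direct calculation gives

$$\operatorname{Re}\hat k(\mathrm i\omega)-\tfrac12|h(\mathrm i\omega)|^2=\frac{1-|\hat G(\mathrm i\omega)|^2}{2\omega^2}.$$

This function is continuous, with value $\operatorname{var}(L)/2>0$ at the origin. It has no zeros, because $|\hat G(\mathrm i\omega)|=1$ for some $\omega\ne0$ would imply the same at every integer multiple of $\omega$, contrary to (1). By (1) again, it is bounded below by a positive multiple of $(1+\omega^2)^{-1}$. Both $|h(\mathrm i\omega)|^2$ and $|\hat k(\mathrm i\omega)|^2$ are bounded above by multiples of $(1+\omega^2)^{-1}$. Thus (3) holds at $\kappa=0$ when $\delta$ and $a-1/2$ are small and positive.

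If $L$ has an exponential moment, then $\hat G$, $h$, $\hat k$ and their derivatives are bounded on some strip $-b\le\operatorname{Re}s\le0$. The formulas for $h$ and $\hat k$ show that $h$, $h'$ and $\hat k$ are $O(|s|^{-1})$ there, and that $\hat k'=O(|s|^{-2})$. Hence $(1+\omega^2)\,\partial p/\partial\kappa$ is bounded, and (3) persists for small $\kappa>0$. ∎

### A.2. Proof of Lemma 2

The functions $e^{\kappa t}k(t)$ and $e^{\kappa t}\bar G(t)$ are integrable and bounded, because $k$ is non-increasing and $\bar G(t+1)\le k(t)$. Define

$$\Phi(t,t')=e^{\kappa(t+t')}\{\delta k(t)k(t')+a\bar G(t)\bar G(t')\},$$

$$K_0(t)=e^{\kappa|t|}k(|t|)-2\int_0^\infty\Phi(r,r+|t|)\,dr .$$

The function $K_0$ is continuous and integrable, with Fourier transform $p\ge0$, so it is positive semidefinite. Therefore

$$K(t,t')=e^{-\kappa(t+t')}\Bigl\{K_0(t-t')+2\int_0^\infty\Phi(t+r,t'+r)\,dr\Bigr\}$$

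is a continuous positive semidefinite kernel on $[0,\infty)$. Let $H$ be its reproducing kernel Hilbert space. Since $K(0,\cdot)=k$, we have $\langle\psi,k\rangle=\psi(0)$.

For a finite sum $\phi=\sum_jx_jK(t_j,\cdot)$, put $V_r\phi=\sum_jx_jK(t_j+r,\cdot)$ and

$$m(r)=\langle V_r\phi,k\rangle=\sum_jx_jk(t_j+r).$$

The definition of $K$ and Cauchy–Schwarz give

$$
\begin{aligned}
e^{2\kappa r}\|V_r\phi\|^2&=\|\phi\|^2-2\int_0^re^{2\kappa t}\{\delta m(t)^2+am'(t)^2\}\,dt\\
&\le\|\phi\|^2-2\delta\int_0^r\langle V_t\phi,k\rangle^2dt-\frac{2a}r\langle\phi-V_r\phi,k\rangle^2 .
\end{aligned}
\tag{12}
$$

Thus $V_r$ is well defined and extends to a contraction semigroup on $H$, and the inequality in (12) holds for all $\phi\in H$. The semigroup is strongly continuous because $K$ is continuous. By the reproducing property, its adjoint is $T_r$.

Let $-Q$ be the generator of $V_r$. Subtracting $\|\phi\|^2$ in (12), dividing by $2r$ and letting $r\downarrow0$ gives

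$$\langle Q\phi,\phi\rangle\ge|\phi|_*^2+a\langle Q\phi,k\rangle^2,\qquad|\phi|_*^2:=\kappa\|\phi\|^2+\delta\langle\phi,k\rangle^2,$$

on the domain of $Q$.

Put $\beta_n=1-\hat G(n)$. Given $\psi\in H$, let $\phi=J_n^*\psi$. Then $\psi=\phi+Q\phi/n$ and $Q\phi=\beta_nB_n^*\psi$, so

$$\beta_n\langle B_n\psi,\psi\rangle\ge|\phi|_*^2+n^{-1}\|Q\phi\|^2+a\beta_n^2\langle\psi,B_nk\rangle^2 .$$

The triangle inequality and Cauchy–Schwarz give

$$|\psi|_*^2\le\{1+(\kappa+\delta)/n\}\{|\phi|_*^2+n^{-1}\|Q\phi\|^2\}.$$

This proves the inequality in (i), with $\theta_n=\min[\beta_n,\{1+(\kappa+\delta)/n\}^{-1}]$. If $Z_n$ is exponential with mean $1/n$, integration by parts gives

$$(B_nk)(t)=\beta_n^{-1}E\{\bar G(t+Z_n)\}.$$

At $t=0$ this equals one, which completes (i).

Let $\xi_n$ be an independent compound Poisson process with rate $n/\beta_n$ and jumps distributed as $Z_n$. Expanding the exponential gives $e^{-tB_n}=E(T_{\xi_n(t)})$. Hence

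$$\langle e^{-tB_n}\psi,k\rangle=E\{\psi(\xi_n(t))\},\qquad\langle e^{-tB_n}B_nk,k\rangle=\beta_n^{-1}E\{\bar G(\xi_n(t)+Z_n)\}.$$

When $\psi$ is a survival function, both expressions are smooth and decrease from one to zero. Since $\xi_n(t)\to t$ in probability, (ii) follows.

For (iii), let $\Psi$ be the Fourier transform of $e^{\kappa|t|}\psi(|t|)$. With $\phi$ a finite sum as above, put $X(\omega)=\sum_jx_je^{(-\kappa+\mathrm i\omega)t_j}$. Dropping the $\Phi$ term from $K$ gives $\|\phi\|^2\ge(2\pi)^{-1}\int p|X|^2$. Therefore

$$\Bigl|\sum_jx_j\psi(t_j)\Bigr|^2=\Bigl|\frac1{2\pi}\int\Psi X\Bigr|^2\le\|\phi\|^2\,\frac1{2\pi}\int\frac{|\Psi|^2}p .$$

By the Riesz representation theorem, $\psi\in H$ and $\|\psi\|^2\le(2\pi)^{-1}\int|\Psi|^2/p$. Now apply (3) and Plancherel's theorem. ∎

### A.3. Proof of Lemma 3

Put $P_t(y)=\pi(y)U_t(y)$, and let $B_{i,l}$ denote $B$ acting on the $l$th factor of queue $i$. By (5) and symmetry within queues,

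$$
\frac d{dt}P_t(y)=-\Bigl\{\frac{q_0(y)}{\pi(y)}+\sum_{i\ge1}\sum_{l\le y_i}v_i(y)B_{i,l}\Bigr\}P_t(y)+\sum_{\substack{x,i,j:\ x+e_j=y\\x+e_i\in\Gamma}}\frac{q_{ij}(x)}{\pi(x+e_i)}\,\mathcal T_{ij}P_t(x+e_i).
$$

The map $\mathcal T_{ij}$ contracts a factor of queue $i$ with $B^*k$ if $i\ne0$, appends $Bk$ to queue $j$ if $j\ne0$, and symmetrizes. For $i\ge1$, its coefficient is the product of the number of customers in queue $i$, their speed and the routing probability. On a symmetrized product, the first of these factors converts the contraction into a sum over the customer who completes service.

Iterate the variation-of-constants formula, treating the last sum as the perturbation. All operators are bounded, so the series converges. It is a sum and integral over histories in $\Gamma$, each specifying which customers move, where they go and when.

Pair a term of this series with $k_y$. Consider a service that starts from a vector $\psi$, either an initial vector or $Bk$, and receives total work $r$ during the history. If it is unfinished, it contributes the survival probability $\langle e^{-rB}\psi,k\rangle$. If it is completed, it contributes the workload density $\langle Be^{-rB}\psi,k\rangle$, multiplied by the final speed and the routing probability. The other factors are the external arrival rates and the probability of no further external arrivals. Their product is the likelihood of that history for $S^{(n)}$, which proves the identity.

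To pass to the limit, we first rule out simultaneous completions in $S$. Fix a rational time $t$ and a finite ordered list of moves, and condition on the workloads of all services begun after time zero. On the event that exactly these moves occur by time $t$, at distinct times, the initial residual workloads and the external arrival times have a joint density. The map from these variables to the external departure times and the residual workloads at time $t$ is affine, between spaces of equal dimension. It is injective, since the path can be retraced from time $t$ using the known workloads and departure times. The residual workloads at time $t$ therefore have a density on this event. A first simultaneous completion would place them on one of finitely many hyperplanes at some earlier rational time, so it has probability zero.

Now construct $S$ and all the $S^{(n)}$, up to their exits from $\Gamma$, by thinning a common Poisson process of proposed arrivals and using common uniform routing variables. By Lemma 2(ii), the workloads can be coupled to converge almost surely. Speeds and counts are bounded on $\Gamma$, so $S$ has finitely many events up to $\min(t,\tau)$. Almost surely, no completion coincides with another completion or with a proposal.

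By induction over these events, $S^{(n)}$ makes the same moves in the same order for all large $n$, at times converging to those of $S$. The probabilities therefore converge unless $t$ is an event time of $S$ with positive probability. There are at most countably many such $t$. ∎

### A.4. Proof of Lemma 5

We embed the tensors in a matrix algebra, where the cone consists of positive matrices. Inequality (13) below is a case of hypercontractivity for Clifford and mixed spin systems (Carlen and Lieb, 1993; Biane, 1997). We include a proof by the induction used for the inequality of Bonami (1970).

Put $\vartheta=(3M^2)^{-1/2}$. We claim that $\|\vartheta^NX\|^2\le x\|X\|$. By continuity, it suffices to treat a finite non-negative combination of products. Their factors lie in the span of finitely many orthonormal vectors $k=b_0,b_1,\dots,b_r$.

Let $\sigma_x$ and $\sigma_z$ be the real Pauli matrices, and set

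$$\Theta_0=I,\qquad\Theta_l=\sigma_z^{\otimes(l-1)}\otimes\sigma_x\otimes I^{\otimes(r-l)}\quad(1\le l\le r).$$

The matrices $\Theta_1,\dots,\Theta_r$ are symmetric, anticommute and square to $I$. Let $\operatorname{tr}$ denote the normalized trace and $\|\cdot\|_p$ the corresponding Schatten norm. A product of the $\Theta_l$ has trace $\pm1$ if every non-zero index occurs an even number of times, and trace zero otherwise. Replacing $b_l$ by $\Theta_l$ in every factor thus defines a linear map $W\mapsto\tilde W$ from tensors to symmetric matrices, with $\operatorname{tr}(\tilde W\tilde W')=\langle W,W'\rangle$.

We show by induction on $m$ that

$$\|\tilde W\|_4\le\|3^{N/2}W\|. \tag{13}$$

The case $m=0$ is trivial. Otherwise write $W=\sum_lW_l\otimes b_l$, and put $t_l=\|\tilde W_l\|_4$ and $T=\sum_{l\ge1}t_l^2$. Expanding the fourth power and applying Hölder's inequality to each non-zero term gives

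$$\operatorname{tr}(\tilde W^4)\le t_0^4+6t_0^2T+3T^2\le(t_0^2+3T)^2 .$$

The induction hypothesis bounds $t_0^2+3T$ by $\|3^{N/2}W\|^2$, which proves (13).

Each factor in $X$ has the form $k+\xi$, with $\xi\perp k$ and $\|\xi\|\le M$. Since $\tilde\xi^2=\|\xi\|^2I$, the matrix $I+\tilde\xi/M$ is positive semidefinite. The image $P$ of $M^{-N}X$ is therefore positive semidefinite, with $\operatorname{tr}P=x$ and $\|P\|_2\le\|X\|$. Take $W=(3M)^{-N}X$. Cauchy–Schwarz and (13) give

$$\|\vartheta^NX\|^4=\{\operatorname{tr}(P\tilde W)\}^2\le x\operatorname{tr}(P\tilde W^2)\le x\|P\|_2\|\tilde W\|_4^2\le x\|X\|\,\|\vartheta^NX\|^2 .$$

This proves the claim, which also shows that $x>0$. Finally, Jensen's inequality for the spectral measure of $N$ gives

$$\vartheta^{\,2\langle NX,X\rangle/\|X\|^2}\le\frac{\|\vartheta^NX\|^2}{\|X\|^2}\le\frac x{\|X\|}.$$

Taking logarithms completes the proof. ∎
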